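# Naming One Safe Setting: What Graphs, Deterministic Rules and Lotteries Can Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

Learn then Test calibrates a predictive model by passing $N$ p-values to an algorithm that controls the family-wise error rate under arbitrary dependence. Only one setting is then deployed. We ask how small the p-values must be before such an algorithm can name one, and how much is lost by using a graphical procedure. A graph at level $\delta$ is sure to name a setting only up to $\sum_j p_j=\delta$. We show that the limit for deterministic algorithms is $(1+o(1))\sqrt N\,\delta$, and that a one-line rule attains it. Randomization raises the limit to $N\delta/2$. When the small p-values form a cluster from a known family, we determine the best deterministic multiplicity correction up to a factor of two. Graphs come within $O(\log N)$ of it, and this is sharp. In particular, if an unknown half of the p-values are small, every deterministic algorithm needs a correction of order $N$, while a lottery needs only $2$.

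## 1 Introduction

The Learn then Test (LTT) framework of Angelopoulos, Bates, Candès, Jordan and Lei [1] turns calibration into multiple testing. Each candidate setting receives a p-value for the hypothesis that its risk is too high. An algorithm that controls the family-wise error rate (FWER) then certifies some of the settings. The algorithms used in [1] are Bonferroni, fixed sequence testing and sequential graphical testing (SGT), and the last includes the other two. Whether optimal procedures are graphs is left open there.

The authors of [1] also point out that calibration needs a single certified setting. This suggests a problem that lies between testing the global null and maximizing the number of rejections: **how much evidence does it take to name one false null?**

A graph starts only when some p-value falls below its initial budget. Other algorithms can start much earlier. Consider the **sum rule**:

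> If $p_1+\dots+p_N\le(\sqrt N-\tfrac12)\,\delta$, certify the setting with the smallest p-value.

We show that this rule controls the FWER at level $\delta$ under any dependence. Our main result is that no deterministic algorithm improves its threshold by more than a factor $1+o(1)$. The table summarizes our answers. In it, $\tau$ and $\tau^*$ are the hitting number and fractional hitting number of a family of clusters.

| | Graphs | Deterministic | Randomized |
|---|---|---|---|
| Largest $\sum_j p_j$ that guarantees a certificate | $\delta$ | $(1+o(1))\sqrt N\,\delta$ | $N\delta/2$ |
| Correction for a family of clusters | $\tau$ | between $\tau/(2\log_2 2N)$ and $\tau$ | $\tau^*$ |
| Correction when half the p-values are small | $\lfloor N/2\rfloor+1$ | $\Theta(N)$ | at most $2$ |

### 1.1 Formalizing our goal

Index the settings by $[N]=\{1,\dots,N\}$, and take $0<\delta\le1/2$. A random variable $P$ is *superuniform* if $\mathbb P(P\le u)\le u$ for all $u\in[0,1]$. We use the notion of validity from [1, Definition 2].

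**Definition 1 (FWER-controlling algorithm).** A measurable map $\mathcal A:[0,1]^N\to2^{[N]}$ is *FWER-controlling at level $\delta$* if
$$\mathbb P\big(\mathcal A(p)\cap J\ne\emptyset\big)\le\delta$$
for every $J\subseteq[N]$ and every random vector $p$ whose coordinates in $J$ are superuniform. A *randomized* algorithm may also use an independent random seed.

The dependence is unrestricted, and so are the coordinates outside $J$. We do not assume that $\mathcal A$ is symmetric or monotone. We say that $\mathcal A$ *abstains* at $p$ if $\mathcal A(p)=\emptyset$.

A *graph* [2] consists of budgets $\delta_j\ge0$ summing to $\delta$ and weights $g_{ij}\ge0$ with $g_{ii}=0$ and $\sum_jg_{ij}\le1$. While some remaining $i$ has $p_i\le\delta_i$, it rejects and removes $i$, and updates the remaining nodes by
$$\delta_j\leftarrow\delta_j+\delta_ig_{ij},\qquad g_{kj}\leftarrow\frac{g_{kj}+g_{ki}g_{ij}}{1-g_{ki}g_{ik}}\quad(k\ne j),\tag{1}$$
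with $0/0=0$. Thus a graph abstains exactly when every $p_j$ exceeds its initial budget. We write $p>t$ when $p_j>t_j$ for all $j$.

### 1.2 Related work

Graphs belong to the larger class of sequentially rejective Bonferroni procedures [3, 4], and not every member of that class is a single graph [5]. Closed testing is a complete class [6], but that result does not say how much its members can gain over graphs. Optimality theorems for stepwise procedures, such as [7, 8], compare them with monotone competitors. We know of no earlier lower bound, valid for all deterministic algorithms, on the evidence needed for one rejection.

The global null is well understood under arbitrary dependence. Twice the average p-value is valid [9], and admissible merging rules have a dual description [10]. Closed tests built from order statistics or averages appear in [11, 12]. Selecting a hypothesis at random to reduce multiplicity is the idea of Occam's hammer [13]. Our randomized benchmark, Proposition 2, combines [9, 10, 13] and is included for comparison. Within LTT, [14, 15] learn a testing order or graph from a data split.

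Our proofs borrow several combinatorial ideas. The first averaging step in Theorem 1 follows the sampling lemma of geometric optimization [16]. The validity of the rooted test in Theorem 2 is a testing version of the fractional domination bound in [17]. The tournaments are those of Erdős [18] and Erdős–Moser [19], and the halving argument extends the usual greedy construction of a dominating set in a tournament.

## 2 Certifying One Setting

We begin with a constraint that every deterministic algorithm obeys, and then derive the entries of the table. Proofs are collected in Appendix A.

### 2.1 Critical values

For a deterministic algorithm $\mathcal A$ and $j\notin T$, define
$$x_j(T)=\sup\{p_j:\ j\in\mathcal A(p),\ \ p_i>\delta\text{ for all }i\in T\},$$
with $\sup\emptyset=0$. This is the most lenient level at which $j$ can be rejected while the hypotheses in $T$ look null.

**Proposition 1 (Every deterministic algorithm has a budget).** If $\mathcal A$ is deterministic and FWER-controlling at level $\delta$, then for every $K\subseteq[N]$,
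$$\sum_{j\in K}x_j(K\setminus\{j\})\le\delta .$$

In particular, no p-value above $\delta$ is ever rejected. The inequality has the same form as the budget condition imposed in [3, 4]. Here it is a consequence of validity.

### 2.2 The square-root law

**Theorem 1 (Square-root law).** There are numbers $c_N\le2$, depending only on $N$, with $c_N\to1$, such that the following hold.

1. For every deterministic FWER-controlling algorithm at level $\delta$, there is $t\in[0,1)^N$ with $\sum_jt_j\le c_N\sqrt N\,\delta$ such that the algorithm abstains at every $p>t$.
2. The sum rule, with ties broken in any way, is FWER-controlling at level $\delta$.

The theorem measures what graphs lose. Say that one algorithm *covers* another if it certifies something whenever the other does. By part 1, every deterministic algorithm at level $\delta/(c_N\sqrt N)$ is covered by a graph at level $\delta$, namely one with initial budgets at least $t$. By part 2, at any level above $\delta/(\sqrt N-\frac12)$, the sum rule is covered by no graph at level $\delta$. The worst-case loss is therefore asymptotic to $\sqrt N$.

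The square root comes from two competing protections. When there are few nulls, their minimum is unlikely to be small. When there are many, their sum is unlikely to be small. The hardest case has about $\sqrt N$ nulls.

### 2.3 Lotteries

Take nonincreasing functions $f_j:[0,1]\to[0,1]$ with $\sum_j\int_0^1f_j\le\delta$. The associated *lottery* certifies the single setting $j$ with probability
$$\frac{f_j(p_j)}{\max\{1,\sum_if_i(p_i)\}},$$
and abstains with the remaining probability.

**Proposition 2 (Lotteries abstain least).**

1. Every lottery is FWER-controlling at level $\delta$.
2. For every randomized FWER-controlling algorithm at level $\delta$, some lottery has no larger probability of abstaining at any $p$.
3. Some lottery never abstains when $\sum_jp_j\le N\delta/2$. For $N\ge2$, no valid algorithm has a larger such threshold.

With randomization, naming a false null thus takes no more evidence than detecting that one exists. Theorem 1 shows that this fails for deterministic algorithms.

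### 2.4 Clusters of small p-values

Safe settings often occur together. Let $\mathcal S$ be a nonempty family of nonempty subsets of $[N]$, called *clusters*. An algorithm *handles $\mathcal S$ with correction $M\ge1$* if it never abstains when
$$\max_{j\in S}p_j\le\delta/M\quad\text{for some }S\in\mathcal S.$$
Let $M_{\rm graph}$, $M_{\rm det}$ and $M_{\rm rand}$ be the infimal corrections over graphs, deterministic algorithms and randomized algorithms at level $\delta$.

Three quantities govern these corrections.

- The *hitting number* $\tau$ is the least size of a set that meets every cluster.
- The *fractional hitting number* $\tau^*$ is the least value of $\sum_jw_j$ over $w\ge0$ with $\sum_{j\in S}w_j\ge1$ for all clusters $S$.
- Choose a *root* $c(S)\in S$ for each cluster. Call a collection of clusters *independent* if none contains the root of another. Let $\nu$ be the largest size of an independent collection, minimized over the choice of roots.

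For an optimal choice of roots, the *rooted test* returns
$$\Big\{c(S):\ S\in\mathcal S,\ \max_{j\in S}p_j\le\frac{\delta}{2\nu}\Big\}.$$

**Theorem 2 (The correction for a family of clusters).**

1. $M_{\rm graph}=\tau$ and $M_{\rm rand}=\tau^*$.
2. The rooted test is FWER-controlling at level $\delta$, and $\nu\le M_{\rm det}\le2\nu$.
3. $\tau\le2\nu\log_2(2N/\nu)$. Hence $M_{\rm graph}\le2\log_2(2N)\,M_{\rm det}$.
4. For $N=mb$, there are families with $M_{\rm det}\le2m$ and $\tau\ge(1-o(1))\,m\log_2b$ as $b\to\infty$.

The ratio $\tau/\tau^*$ can be of order $N$. Part 3 says that a deterministic algorithm recovers at most a logarithmic factor of that gap.

### 2.5 Asking for every rejection

Graphs lose more if they must reproduce the whole rejection set. By Proposition 1, Bonferroni with total budget $N\delta$ rejects everything that a deterministic algorithm at level $\delta$ rejects. In the worst case, edges save at most a logarithmic factor on this.

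**Theorem 3 (Graphs cannot imitate all rejections).** For every $N\ge2$ there is a deterministic FWER-controlling algorithm $\mathcal A$ at level $\delta$ with the following property. If a graph with total budget $\delta'<1$ returns a superset of $\mathcal A(p)$ for every $p$, then
$$\delta'\ge\frac{N\delta}{4\log_2N+2}.$$

## 3 Examples

### 3.1 A V-shaped risk

Suppose the small p-values fill an interval of $\ell$ consecutive grid points whose position is unknown. There are $\lfloor N/\ell\rfloor$ disjoint such intervals, and the multiples of $\ell$ meet all of them. So $\tau=\tau^*=\lfloor N/\ell\rfloor$.

The multi-start fixed sequence test of [1], with equally spaced starts, therefore has the optimal correction among all valid algorithms, including randomized ones. The same argument applies to axis-parallel cubes in a product grid.

### 3.2 Half of an unstructured grid

Let $\mathcal S$ contain all sets of size at least $N/2$. Then $\tau=\lfloor N/2\rfloor+1$ and $\tau^*\le2$. The function $2u\log_2(2/u)$ is increasing on $(0,1/24]$ and is below $1/2$ there. Theorem 2 then gives
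$$M_{\rm det}>N/24,\qquad M_{\rm rand}\le2 .$$

With $n$ calibration points and an empirical risk $\epsilon$ below the target, Hoeffding's p-value is $e^{-2n\epsilon^2}$. A correction $M$ therefore calls for $n\ge\log(M/\delta)/(2\epsilon^2)$. For $N=10^6$ and $\delta=0.1$, the numerator is at most $3.0$ for a lottery. It exceeds $12.9$ for every deterministic algorithm.

### 3.3 Fixed sequence testing without a sequence

A *tournament* specifies, for each pair of settings, which one takes precedence. Cycles are allowed. Write $i\to j$ if $i$ precedes $j$, and give the cluster
$$S_j=\{j\}\cup\{i:i\to j\}$$
the root $j$. No two of these clusters are independent, so $\nu=1$. The rooted test reads:

> Certify $j$ if its own p-value, and those of all settings that precede it, are at most $\delta/2$.

For a transitive tournament this is fixed sequence testing at level $\delta/2$. Dropping transitivity thus costs at most a factor of two. The extremal examples in Theorem 2(4) and Theorem 3 are both built from this rule.

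## 4 Discussion

Graphs are exactly optimal for the interval-shaped safe regions that motivate multi-start testing. For general clusters they are within a logarithm of every deterministic algorithm. They can lose a factor $\sqrt N$ when many moderately small p-values support a few very small ones. Once the safe region has no known shape, the largest gain comes from allowing the certified setting to be random.

Our lower bounds concern algorithms that see only p-values and are valid under all dependence structures, as in Definition 1. They apply to a learned graph conditionally on the data used to learn it. They do not apply to procedures that inspect individual losses or rely on a known dependence structure.

Two gaps remain. The worst-case factor in Theorem 3 is determined only up to $\log N$, and we have not found the second-order term in Theorem 1.

## A Proofs

When we specify a law for $p$ by giving probabilities to some vectors, the remaining probability goes to $(1,\dots,1)$.

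### A.1 Proof of Proposition 1

Suppose the sum exceeds $\delta$. For each $j\in K$ whose term is positive, choose a vector $p^j$ with $j\in\mathcal A(p^j)$ and $p^j_i>\delta$ for $i\in K\setminus\{j\}$. We can do this so that $\sum_jp^j_j>\delta$.

Let $y>\delta$ be the minimum of $1$ and all the numbers $p^j_i$ with $i\in K\setminus\{j\}$. Choose $q_j\in[0,p^j_j]$ with $\delta<\sum_jq_j\le y$, and give $p^j$ probability $q_j$. Put $q_j=0$ when the term of $j$ is zero.

Fix $i\in K$. For $u<y$, the event $p_i\le u$ can occur only at $p^i$, and only if $p^i_i\le u$. Its probability is then $q_i\le u$. For $y\le u<1$, its probability is at most $\sum_jq_j\le u$.

So all coordinates in $K$ are superuniform. Yet a member of $K$ is rejected with probability at least $\sum_jq_j>\delta$, a contradiction. ∎

### A.2 Proof of Theorem 1

We first prove part 2. Let $J$ be the null set, with $m=|J|\ge1$. Let $E$ be the event that a null is certified, and put $\theta=\mathbb P(E)$. On $E$, the smallest p-value is null, so
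$$\sum_{j\in J}p_j+(N-m)\min_{j\in J}p_j\le(\sqrt N-\tfrac12)\,\delta.\tag{2}$$
For $j\in J$ we have $\mathbb P(E,\,p_j>u)\ge\theta-u$, and hence $\mathbb E[p_j\mathbf 1_E]\ge\theta^2/2$. The union bound gives $\mathbb P(E,\,\min_Jp_j>u)\ge\theta-mu$, and hence $\mathbb E[\mathbf 1_E\min_Jp_j]\ge\theta^2/(2m)$. Integrating (2) over $E$ yields
$$(\sqrt N-\tfrac12)\,\delta\theta\ \ge\ \frac{\theta^2}{2}\Big(m+\frac Nm-1\Big)\ \ge\ \theta^2(\sqrt N-\tfrac12).$$
Thus $\theta\le\delta$.

We prove part 1 in four steps.

**Step 1: a bound with constant 2.** We show that for every $V\subseteq[N]$ there is $t^V\in[0,\delta]^N$ with
$$\sum_jt^V_j\le2\delta\sqrt{|V|},\qquad\mathcal A(p)\cap V=\emptyset\ \text{ whenever }p>t^V.\tag{3}$$

Assume $V\neq\emptyset$, and let $k=\lceil\sqrt{|V|}\rceil-1$. Draw a uniform $k$-subset $T\subset V$ and a uniform $j\in V\setminus T$. Averaging Proposition 1 over the $(k+1)$-subsets of $V$ gives $\mathbb E\,x_j(T)\le\delta/(k+1)$. Hence some $T$ satisfies
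$$\sum_{j\in V\setminus T}x_j(T)\le\frac{|V|\,\delta}{k+1}.$$

Set $t^V_j=\delta$ on $T$, $t^V_j=x_j(T)$ on $V\setminus T$, and $t^V_j=0$ elsewhere. The total is at most $(k+|V|/(k+1))\delta\le2\delta\sqrt{|V|}$. If $p>t^V$, no $j\in T$ is rejected because $p_j>\delta$. No $j\in V\setminus T$ is rejected, by the definition of $x_j(T)$. This proves (3), and $V=[N]$ gives $c_N\le2$.

**Step 2: a finer budget inequality.** Fix an integer $r\ge3$ and put $\eta=\delta/r$. For $\ell=2,\dots,r+2$ and $j\notin T$, define
$$y_j^\ell(T)=\min\Big\{\eta,\ \sup\{p_j:\ j\in\mathcal A(p),\ p_i>\ell\eta\text{ for all }i\in T\}\Big\}.$$
This is nonincreasing in $\ell$. Note that $\ell\eta\le(r+2)\eta<1$. We claim that for every $K$ there is an $\ell$ with
$$\sum_{j\in K}y_j^\ell(K\setminus\{j\})\le(r+3-\ell)\eta.\tag{4}$$

Suppose not. Then for some $\rho\in(0,1)$, the numbers $a_{j\ell}=\rho\,y_j^\ell(K\setminus\{j\})$ satisfy $\sum_{j\in K}a_{j\ell}\ge(r+3-\ell)\eta$ for every $\ell$. Working down from $\ell=r+2$, choose $q_{j\ell}\ge0$ such that
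$$\sum_{j\in K}q_{j\ell}=\eta,\qquad\sum_{\ell'\ge\ell}q_{j\ell'}\le a_{j\ell}.$$
This is possible because $a_{j\ell}$ is nonincreasing in $\ell$, and the higher levels have used total mass $(r+2-\ell)\eta$. At least $\eta$ therefore remains at level $\ell$.

Whenever $q_{j\ell}>0$, choose a vector at which $j$ is rejected, with $p_j\ge a_{j\ell}$ and $p_i>\ell\eta$ for all $i\in K\setminus\{j\}$. Give it probability $q_{j\ell}$. The total probability assigned is $(r+1)\eta\in(\delta,1)$.

Fix $i\in K$ and $u<1$. The vectors chosen for $j=i$ contribute at most
$$\sum_{\ell:\,a_{i\ell}\le u}q_{i\ell}\le\min\{u,\eta\}$$
to $\mathbb P(p_i\le u)$. Indeed, this sum is bounded by $a_{i\ell}$ for the smallest $\ell$ that appears in it. The other vectors contribute at most
$$\eta\cdot\#\{\ell\ge2:\ \ell\eta\le u\}\le(u-\eta)_+ .$$
So every coordinate in $K$ is superuniform, while the FWER exceeds $\delta$. This proves the claim.

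**Step 3: one set that serves almost every hypothesis.** The level $\ell$ in (4) depends on $K$. We now remove that dependence.

Let $k=\lceil\sqrt N\rceil$, and identify a tuple with its set of entries. A uniform element of $[N]^k$ has distinct entries with probability tending to $e^{-1/2}>1/2$. So, for large $N$, there is one $\ell$ for which the set
$$G=\{K\in[N]^k:\ K\text{ has distinct entries and satisfies (4)}\}$$
has density at least $\beta=1/(2r+2)$. Fix this $\ell$, and write $y_j=y_j^\ell$ and $X=(r+3-\ell)\eta$. Since $G$ is invariant under permutations, the average of $y_{j_1}(j_2,\dots,j_k)$ over $(j_1,\dots,j_k)\in G$ is at most $X/k$.

Fix $\epsilon\in(0,1/2)$ and set
$$\gamma=\epsilon\beta,\qquad s=\lceil\gamma^{-1}\epsilon^{-3}\rceil,\qquad h=\lceil2\gamma^{-1}\log(1/\epsilon)\rceil .$$
These do not depend on $N$, and we take $N$ large enough that $k>s$.

For $z\in[N]^{k-s}$, let $G_z=\{a\in[N]^s:(a,z)\in G\}$. The tuples $(a,z)$ for which $G_z$ has density below $\gamma$ form at most a fraction $\gamma/\beta=\epsilon$ of $G$. We can therefore fix $z$ such that

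- $G_z$ has density $g\ge\gamma$, and
- the average of $y_{a_1}(a_2,\dots,a_s,z)$ over $a\in G_z$ is at most $X/(k(1-\epsilon))$.

For each $j$, let $L_j=\{w\in[N]^{s-1}:(j,w)\in G_z\}$. Let $g_j$ be its density, and let $\bar y_j$ be the average of $y_j(w,z)$ over $w\in L_j$, with $\bar y_j=0$ if $L_j$ is empty. Then
$$\frac1N\sum_jg_j=g,\qquad\frac1N\sum_j\frac{g_j}{g}\,\bar y_j\le\frac{X}{k(1-\epsilon)}.\tag{5}$$

For uniform $a\in[N]^s$, symmetry gives $\mathbb E[\mathbf 1_{G_z}(a)\mid a_i]=g_{a_i}$. The variables $g_{a_i}-g$ are the projections of $\mathbf 1_{G_z}-g$ onto $s$ orthogonal subspaces. Bessel's inequality gives
$$\frac sN\sum_j(g_j-g)^2\le g.$$
Call $j$ *typical* if $g_j\ge(1-\epsilon)g$. By Chebyshev's inequality, the fraction of atypical $j$ is at most $1/(s\epsilon^2g)\le\epsilon$.

Draw $w^1,\dots,w^h$ independently and uniformly from $[N]^{s-1}$. Let $T$ consist of their entries and those of $z$, so that $|T|\le k+hs$. Call $j$ *served* if it is typical and some $w^i$ lies in $L_j$. In that case put $Y_j=y_j(w^i,z)$ for the first such $i$. Otherwise put $Y_j=0$.

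Given that $j$ is served, that first $w^i$ is uniform on $L_j$. Hence $\mathbb EY_j\le\bar y_j$ for typical $j$. A typical $j$ is unserved with probability at most $e^{-h\gamma/2}\le\epsilon$. Using (5) and $N/k\le\sqrt N$, we obtain
$$\mathbb E\sum_jY_j\le\frac{\sqrt N\,X}{(1-\epsilon)^2},\qquad\mathbb E\,\#\{j\text{ unserved}\}\le2\epsilon N.\tag{6}$$

**Step 4: assembling the thresholds.** Let $V$ be the set of $j$ that are unserved or have $Y_j=\eta$. Since $X\le(r+1)\eta$, (6) gives
$$\mathbb E|V|\le2\epsilon N+4(r+1)\sqrt N .$$
Let $t$ be the coordinatewise maximum of $\ell\eta\,\mathbf 1_T$, $(Y_j)_j$ and $t^V$. All its entries are below $1$.

Suppose $p>t$. By (3), no member of $V$ is rejected. If $j\notin V$, then $Y_j<\eta$, so $Y_j$ equals the supremum in the definition of $y_j(w^i,z)$. All p-values on $T$ exceed $\ell\eta$, and $p_j>Y_j$, so $j$ is not rejected either. Thus $\mathcal A$ abstains.

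Finally, (3), (6) and Jensen's inequality give
$$\mathbb E\sum_jt_j\le(k+hs)\,\ell\eta+\frac{\sqrt N\,X}{(1-\epsilon)^2}+2\delta\sqrt{\mathbb E|V|}.$$
Since $\ell\eta+X=(1+3/r)\delta$, some realization satisfies
$$\frac{\sum_jt_j}{\sqrt N\,\delta}\le\frac{1+3/r}{(1-\epsilon)^2}+2\sqrt{2\epsilon}+o(1).$$
The $o(1)$ term depends only on $N$, $r$ and $\epsilon$. Letting $N\to\infty$, then $\epsilon\to0$ and $r\to\infty$, shows that we may take $c_N\to1$. ∎

### A.3 Proof of Proposition 2

*Part 1.* The probability of certifying a null is at most $\sum_{j\in J}\mathbb Ef_j(p_j)\le\sum_j\int_0^1f_j\le\delta$.

*Part 2.* Let $\phi(p)$ be the probability that the given algorithm does not abstain. For a finite set $F\subset(0,1]^N$, let $U$ consist of $1$ and all coordinates of points in $F$. Consider the linear program
$$\max_{\mu\ge0}\ \sum_{p\in F}\mu_p\phi(p)\quad\text{subject to}\quad\sum_{p:\,p_j\le u}\mu_p\le u\quad(j\in[N],\ u\in U).$$
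Every feasible $\mu$ defines a law with all coordinates superuniform, so the value is at most $\delta$. Duality gives $b_{ju}\ge0$ with
$$\sum_{j,u}u\,b_{ju}\le\delta,\qquad\phi(p)\le\sum_{j,u}b_{ju}\mathbf 1\{p_j\le u\}\quad(p\in F).$$
The functions $f_j=\min\{1,\sum_ub_{ju}\mathbf 1_{[0,u]}\}$ define a lottery with $\sum_jf_j(p_j)\ge\phi(p)$ on $F$.

The set of admissible tuples $(f_j)$ is compact under pointwise convergence. Indeed, the integral of a monotone function is the supremum of its lower Riemann sums, so the budget constraint is closed. By the finite intersection property, one tuple works for all $p\in(0,1]^N$. Setting $f_j(0)=1$ handles the remaining points.

*Part 3.* Take $f_j(u)=\min\{1,\frac2N(1-u/\delta)_+\}$. If $\sum_jp_j\le N\delta/2$, then $\sum_jf_j(p_j)\ge1$.

For the converse, there are $N\ge2$ uniform variables on $[0,1]$ whose sum is always $N/2$. Use pairs $(W,1-W)$ and, if $N$ is odd, one triple $(W,\ W+\frac12\bmod1,\ -2W\bmod1)$. For $\theta\in(\delta,1]$, use $\theta$ times this vector with probability $\theta$. All coordinates are then superuniform. An algorithm that never abstains when $\sum_jp_j\le N\theta/2$ has FWER at least $\theta>\delta$. ∎

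### A.4 Proof of Theorem 2

Let $p^S$ equal $\delta/M$ on $S$ and $1$ elsewhere.

*Part 1.* A graph avoids abstaining at $p^S$ only if $S$ contains a node with budget at least $\delta/M$. There are at most $M$ such nodes, so $M\ge\tau$. Equal budgets on a smallest hitting set attain $\tau$.

For optimal fractional weights $w$, which lie in $[0,1]$, the lottery $f_j=w_j\mathbf 1_{[0,\delta/\tau^*]}$ attains $\tau^*$. Conversely, duality gives $y_S\ge0$ with $\sum_Sy_S=\tau^*$ and $\sum_{S\ni j}y_S\le1$ for all $j$. If $M<\tau^*$, put $\theta=\min\{1,\delta\tau^*/M\}>\delta$, and give $p^S$ probability $\theta y_S/\tau^*$. Every coordinate is superuniform, and the FWER is at least $\theta$. So $M\ge\tau^*$.

*Part 2.* Suppose a deterministic $\mathcal A$ handles $\mathcal S$ with correction $M$. Choose $c(S)\in\mathcal A(p^S)$. This lies in $S$, because no p-value above $\delta$ is rejected. Let $K$ be the set of roots of an independent collection. These roots are distinct, and $x_j(K\setminus\{j\})\ge\delta/M$ for each $j\in K$. Proposition 1 gives $|K|\le M$. Hence $\nu\le M$.

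Now consider the rooted test. Let $E$ be the event that it rejects a null, and suppose $\theta=\mathbb P(E)>0$. On $E$, select by a fixed rule a cluster that has a null root and all its p-values at most $\delta/(2\nu)$. Let $S,S'$ be independent draws from the law of this cluster given $E$.

Each null $j$ satisfies $\mathbb P(j\in S)\le\delta/(2\nu\theta)$. Both roots are null, so
$$\mathbb P\big(c(S')\in S\ \text{ or }\ c(S)\in S'\big)\le\frac{\delta}{\nu\theta}.$$
The Motzkin–Straus theorem [20] states that, in an undirected graph with independence number $\nu$, two independent vertices drawn from any common distribution are equal or adjacent with probability at least $1/\nu$. Apply it to the graph that joins two clusters when one contains the root of the other. This gives $1/\nu\le\delta/(\nu\theta)$, so $\theta\le\delta$. The rooted test handles $\mathcal S$ with correction $2\nu$ by construction.

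*Part 3.* Fix optimal roots. Say that $T$ *blocks* $j$ if it meets every cluster with root $j$. In any set $K$, at most $\nu$ elements $j$ fail to be blocked by $K\setminus\{j\}$. Indeed, each such $j$ is the root of a cluster that meets $K$ only at $j$, and these clusters are independent.

Start with $V=[N]$, and suppose $|V|>2\nu$. Apply the observation to all $2\nu$-subsets of $V$ and average. Some $T'\subset V$ of size $2\nu-1$ then blocks at least half of $V\setminus T'$. Record $T'$, and delete from $V$ both $T'$ and the elements it blocks. This at least halves $V$. Repeat until $|V|\le2\nu$, and then record all of $V$.

Every index is recorded or blocked, so the recorded set meets every cluster. Since $\nu\le N$, its size is at most
$$2\nu\Big(1+\max\big\{0,\lceil\log_2(N/2\nu)\rceil\big\}\Big)\le2\nu\log_2(2N/\nu).$$

*Part 4.* Take a uniformly random tournament on $b$ vertices, with the clusters of Section 3.3. A fixed set of size $d$ meets every cluster with probability $(1-2^{-d})^{b-d}$. For $d=\lfloor\log_2b-2\log_2\log_2b\rfloor$, we have $b^d(1-2^{-d})^{b-d}\to0$. So for large $b$, some tournament has hitting number above $d$. The disjoint union of $m$ copies has $\tau>md$ and $\nu\le m$. Part 2 completes the proof. ∎

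### A.5 Proof of Theorem 3

A random tournament contains, in expectation, fewer than $N^d2^{-d(d-1)/2}$ transitively ordered $d$-tuples. Taking $d=\lceil2\log_2N\rceil+1$ shows that some tournament has no transitive subset larger than $2\log_2N+1$. Let $\mathcal A$ be its rooted test from Section 3.3.

We use the familiar reading of a graph as a Markov chain. Start at $j$ with probability $\delta_j/\delta'$, move according to the initial weights $g_{ij}$, and stop with any leftover probability. When the set of remaining nodes is $V$, two facts hold:

- The current $\delta_j$ is $\delta'$ times the probability that the chain first enters $V$ at $j$.
- The current $g_{kj}$ is the probability that the chain started at $k$ first enters $V\setminus\{k\}$ at $j$.

Both hold initially. When $i$ is removed, the Markov property shows that the new probabilities satisfy
$$\delta_j^{\rm new}=\delta_j+\delta_ig_{ij},\qquad g_{kj}^{\rm new}=g_{kj}+g_{ki}\big(g_{ij}+g_{ik}\,g_{kj}^{\rm new}\big).$$
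This is the update (1). If $g_{ki}g_{ik}=1$, the chain from $k$ reaches no other remaining node, which agrees with the convention $0/0=0$.

Let $F_j$ be the event that the chain visits $j$ and stays in $S_j$ until then. Consider the vector that equals $\delta/2$ on $S_j$ and $1$ elsewhere. At this vector $\mathcal A$ rejects $j$, so the graph must also reject $j$. The graph rejects nothing outside $S_j$, because $\delta'<1$. Its budget at $j$ therefore never exceeds $\delta'\,\mathbb P(F_j)$, and so
$$\delta/2\le\delta'\,\mathbb P(F_j).$$

If $F_i$ and $F_j$ both occur and the chain reaches $i$ first, then $i\in S_j$, that is, $i\to j$. The set of $j$ for which $F_j$ occurs is thus always transitive. Summing over $j$ gives
$$\frac{N\delta}{2}\le\delta'\sum_j\mathbb P(F_j)\le\delta'\,(2\log_2N+1).\qquad∎$$
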